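\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}

\title{Reusable Summaries: The Cost of Amortized Inference across Cohorts\\ in Multistate Transition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amortized inference for multistate transition models reduces each cohort to a summary and passes it to a network that was trained once. We ask how large the summary must be if it is pooled over subjects and has to work for every cohort, whatever the distribution of its $p$ continuous covariates. No fixed dimension suffices, even with learned features and an arbitrary decoder.
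For $N$ interval censored observations, order $(\log N)^p$ coordinates recover the full posterior. Order $(\log N/\log\log N)^{pJ/(J+1)}$ are necessary merely to approach the parametric rate, where $J$ counts the transitions that compete at one state. The exponent $p$ is therefore the best possible over transition graphs.
For discrete time logit models, including ordinary logistic regression, the answer is much smaller. For even $p$ and every graph, the minimal size has exact order $(\log N/\log\log N)^{p/2}$, and an arbitrarily slowly growing extra factor gives full efficiency. Any pooled approximation of the likelihood needs at least the square of this size.
The lower bounds show that a reusable summary must represent the transition odds as ratios of its features, and then bound the dimension of any space whose ratios approximate sums of exponentials.
\end{abstract}

\section{Introduction}

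Multistate transition models are usually fitted to panel data by maximizing a likelihood built from matrix exponentials \citep{kl,jackson}. To avoid repeating this work for each center or cohort, \citet{aim} introduced AIM, which trains a neural posterior on simulated tables of transition counts. They show that the tables are sufficient when visits follow a common schedule and covariates are constant within finitely many strata. They identify informative fixed-dimensional representations as the main difficulty, and leave continuous covariates and irregular visits open.

Continuous covariates raise a difficulty that is specific to reuse. Centers differ in case mix, and a summary must separate a change in the transition rates from a change in the covariate distribution. Counts within strata cannot do this, because they do not record where subjects lie inside a stratum. One might hope that better features would, for example those learned by a pooling network \citep{deepsets}. We ask how many features are needed.

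Existing results do not answer this question. The Pitman--Koopman--Darmois theorem concerns exact sufficiency \citep{koopman}, and the obstruction of \citet{alvarez} concerns exact updating of a logistic fit. For approximate sufficiency in regular models, \citet{ht} and \citet{bansal} obtain rates of order $\log N$ bits, that is, boundedly many numbers. Their encoders see the whole dataset and may fit the model, which is the step that amortization is meant to remove. The closest construction is that of \citet{pass}, who approximate the log-likelihood of a generalized linear model by a polynomial of degree $n$ and pool order $n^p$ moments. To our knowledge, it was not known whether a growing number of pooled features is necessary for accurate estimation, or whether approximating the likelihood is the most economical approach.

Let $d_N$ be the least size of a pooled summary that gives a nearly parametric rate under every covariate distribution, and put $m_N=\log N/\log\log N$. We prove
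\begin{align}
c\,m_N^{\,pJ/(J+1)}&\le d_N\le C(\log N)^p &&\text{in the continuous time panel model,}\label{eq:main1}\\
c\,m_N^{\,p/2}&\le d_N\le C\,m_N^{\lceil p/2\rceil} &&\text{in the discrete time logit model.}\label{eq:main2}
\end{align}
The integer $J\ge1$ is read off the transition graph. In a progressive disease model it is the number of living stages from which death is possible. The logit summary in \eqref{eq:main2} is too small to approximate the likelihood when $p\ge2$, yet a slight enlargement of it is asymptotically efficient. By \eqref{eq:main1}, unobserved paths between visits can remove almost all of this saving.

The upper bound in \eqref{eq:main1} adapts the polynomial method of \citet{pass}. The other three bounds are our contribution. The logit construction uses a reweighted residual familiar from doubly robust estimation \citep{trr,tan}. The lower bounds borrow the reduction of order-independent streaming algorithms to linear sketches \citep{ganguly,lnw} and the outlier removal of \citet{dv}. Their main new ingredient, Lemma~\ref{lem:tree}, is an analogue for function spaces of a counting bound in \citet{abs}: a subset of a finite group $\Gamma$ containing a translate of every $(J+1)$-element set has at least order $|\Gamma|^{J/(J+1)}$ elements.

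Section~2 defines the models and summaries. Section~3 proves the bounds, Section~4 evaluates them for common transition graphs, and Section~5 discusses what remains open.

\section{Method}

\subsection{Multistate models}

Fix states $\{1,\ldots,S\}$, a nonempty set $\mathcal E$ of allowed transitions, and $p\ge1$ covariates $z\in[0,1]^p$. Write $e_\beta(z)=\exp(\beta^\top z)$. For $(r,s)\in\mathcal E$ let
\[
q_{rs}(z;\theta)=\lambda_{rs}\,e_{\beta_{rs}}(z),
\qquad
\theta=(\lambda_{rs},\beta_{rs})_{(r,s)\in\mathcal E}\in\Theta=([0,2]\times[-1,1]^p)^{\mathcal E},
\]
and let $q_{rs}=0$ for other $r\ne s$. Thus $\Theta$ allows rare transitions. Let $\Theta_+$ be the subset on which every $\lambda_{rs}\ge1$.

A \emph{record} $(z,r,s)$ consists of the covariates and the states at two visits one time unit apart. Given $(z,r)$, the second state has probabilities $P_{rs}(z;\theta)$. In the \emph{panel model},
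\[
P(z;\theta)=\exp Q(z;\theta),
\]
where $Q$ is the generator with off-diagonal entries $q_{rs}$. In the \emph{logit model},
\[
P_{rr}=\Big(1+\sum_{u\ne r}q_{ru}\Big)^{-1},\qquad P_{rs}=q_{rs}P_{rr}\quad(s\ne r).
\]
With a single transition, the logit model is logistic regression. The panel model with \emph{irregular visits} also records a gap $\Delta\in[1,2]$, and has $P=\exp(\Delta Q)$.

A \emph{design} $G$ is any distribution of $(z,r)$, or of $(z,\Delta,r)$ for irregular visits. A cohort consists of $N$ independent records $(z_i,r_i,s_i)$ generated from $(\theta,G)$. We measure error by the Hellinger distance
\[
\rho_G^2(\theta,\theta')=\int\sum_s\big\{P_{rs}(z;\theta)^{1/2}-P_{rs}(z;\theta')^{1/2}\big\}^2\,dG,
\]
so no identifiability condition is needed.

Throughout, $L=\log N$ and $N$ is sufficiently large. The positive constants $c$ and $C$ may change from line to line. They depend only on $p$, the graph, and any quantities declared fixed.

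\subsection{Poolable and reusable summaries}

A \emph{summary} is a map $T$ from multisets of at most $N$ records to a finite set. It may depend on $N$. It is \emph{poolable} if
\[
|D|=|D'|,\quad T(D)=T(D')\quad\Longrightarrow\quad T(D+D'')=T(D'+D'')
\]
whenever $|D|+|D''|\le N$. In other words, it can be updated without revisiting old records. Its \emph{size} is
\[
\frac{\log(\text{number of values of }T)}{\log N}.
\]
Sum, mean or maximum pooling of any $d$ features, each in fixed-point form with $O(\log N)$ digits, gives a poolable summary of size $O(d)$. Some limit on precision is needed, since one real number can encode a dataset.

A summary is \emph{reusable} on $\Theta'\subset\Theta$ if there is a possibly randomized estimator $\hat\theta\in\Theta$, depending on the data only through $T$, such that
\begin{equation}\label{eq:reuse}
\Pr\nolimits_{\theta,G}\{\rho_G^2(\hat\theta,\theta)\le N^{-0.95}\}\ge2/3
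\qquad\text{for all }\theta\in\Theta'\text{ and all }G.
\end{equation}
The estimator may be a draw from any neural posterior. The requirement is deliberately weak, since the full data give squared error $O(L/N)$. Let $d_N(\Theta')$ be the least size of a poolable summary that is reusable on $\Theta'$.

\subsection{Two summary constructions}
\label{sec:construct}

Both constructions store, for each pair of states $(r,s)$, the sums of a list of features over records with $(r_i,s_i)=(r,s)$. Feature values are rounded to multiples of $N^{-5}$ before summation.

The \emph{full summary} uses the tensor Chebyshev polynomials in $z$ of degree at most $CL$ in each variable, and has size $O(L^p)$. For irregular visits we treat $\Delta$ as one more variable, and the size is $O(L^{p+1})$.

For the \emph{split summary}, write $z=(z',z'')$ with at most $\lceil p/2\rceil$ coordinates in each part, and choose $2\le k\le\log L$. The features are the monomials of degree at most $Cm_N$ in one part and at most $k$ in the other. The size is $O\{(km_N)^{\lceil p/2\rceil}\}$. This summary is built around the logit residual
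\begin{equation}\label{eq:psi}
\psi_{rs,i}(\theta)=\mathbf 1\{r_i=r\}\Big[\mathbf 1\{s_i=s\}\,e^{-\beta_{rs}''^\top z_i''}-\mathbf 1\{s_i=r\}\,\lambda_{rs}e^{\beta_{rs}'^\top z_i'}\Big].
\end{equation}
The bracket equals $e^{-\beta_{rs}''^\top z_i''}[\mathbf 1\{s_i=s\}-\mathbf 1\{s_i=r\}q_{rs}(z_i;\theta)]$. It therefore has conditional mean zero under $\theta$, although each of its terms involves only half of the covariates.

\section{Theoretical Properties}

We first prove the upper bounds. Let $\Theta_N$ consist of the points of $\Theta$ whose coordinates are multiples of $N^{-4}$ and whose rates are positive. Then $|\Theta_N|\le N^C$. Moving the true parameter to a nearest point of $\Theta_N$ changes the law of the cohort by $O(N^{-3})$ in total variation, and changes $\rho_G$ by $O(N^{-2})$. When proving rates we may thus assume that the true parameter $\theta^*$ lies in $\Theta_N$.

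\subsection{Posterior recovery in the panel model}

\begin{theorem}[Full summary]\label{thm:full}
Consider the panel model on any graph, with fixed or irregular visits. For every dataset of at most $N$ records, the full summary determines the log-likelihood $\ell(\theta)=\sum_i\log P_{r_is_i}$ to within $1/N$, uniformly on $\Theta$. For any prior under which the posterior is defined, it therefore determines the posterior to within $2/N$ in total variation. It also gives an estimator with $\rho_G^2(\hat\theta,\theta^*)\le CL/N$ with probability tending to one, uniformly in $\theta^*$ and $G$.
\end{theorem}

\begin{proof}
Write $x=(z,\Delta)$, with $\Delta=1$ for fixed visits. Choose a constant $\Lambda$ such that $B(x)=\Delta Q(z;\theta)+\Lambda I$ always has diagonal entries at least one. Its entries lie in $[0,\Lambda]$, and $P=e^{-\Lambda}\sum_jB^j/j!$. If a complex point $\tilde x$ is within a small distance $\varepsilon$ of a real point $x$, then $|B_{uv}(\tilde x)-B_{uv}(x)|\le C\varepsilon B_{uv}(x)$ for all $u,v$.

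Let $w$ be the largest product of entries of $B(x)$ along a simple path from $r$ to $s$, with $w=1$ if $r=s$. Then $P_{rs}(x)\ge e^{-\Lambda}w/S!$. Erasing loops from a walk shows that $(B(x)^j)_{rs}\le w(S\Lambda)^j$. Hence, for a small constant $\varepsilon$,
\[
|P_{rs}(\tilde x)-P_{rs}(x)|\le e^{-\Lambda}w\sum_j\{(1+C\varepsilon)^j-1\}\frac{(S\Lambda)^j}{j!}\le\tfrac12P_{rs}(x).
\]
Fix a real point $x_0$. Unless $P_{rs}(\cdot\,;\theta)$ vanishes identically, the function $\log\{P_{rs}(x)/P_{rs}(x_0)\}$ is therefore analytic and bounded on a fixed complex neighborhood of the real domain, uniformly in $\theta$. Its Chebyshev coefficients decay geometrically, and truncation at degree $CL$ has error at most $N^{-3}$. The constant $\log P_{rs}(x_0)$, possibly $-\infty$, multiplies a transition count that is stored exactly. Summing over records gives the claims about $\ell$ and the posterior.

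Let $\hat\theta$ maximize the approximate log-likelihood over $\Theta_N$. Markov's inequality for the square root of the likelihood ratio gives
\[
\Pr\{\ell(\theta)\ge\ell(\theta^*)-2\}\le\exp\{1-N\rho_G^2(\theta,\theta^*)/2\}.
\]
A union bound over $\Theta_N$ completes the proof.
\end{proof}

The claims about the likelihood and posterior are deterministic. They also cover subjects who contribute several consecutive records.

\subsection{Efficient inference in the logit model}

\begin{theorem}[Split summary]\label{thm:split}
Consider the logit model on any graph.
\begin{enumerate}
\item[(a)] The split summary with $k=2$ gives an estimator $\tilde\theta$ with $\rho_G^2(\tilde\theta,\theta^*)\le CL^3/N$ with probability tending to one, uniformly in $\theta^*\in\Theta$ and $G$.
\item[(b)] If $k\to\infty$, however slowly, it gives an estimator $\hat\theta$ that is asymptotically efficient at every fixed $(\theta^*,G)$ with $\theta^*$ interior and nonsingular Fisher information. At such a point, a Gaussian law computed from the summary is within $o_p(1)$ of the full posterior in total variation, for any prior density that is continuous and positive at $\theta^*$.
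\end{enumerate}
\end{theorem}

\begin{proof}
For $e\in\mathcal E$ put $U_e(\theta,u)=\sum_iu(z_i)\psi_{e,i}(\theta)$. The Taylor polynomials of degree $Cm_N$ of the exponentials in \eqref{eq:psi} have error at most $N^{-5}$. The summary thus determines $U_e(\theta,u)$ and its gradient in $\theta$ to within $O(N^{-2})$, for every polynomial $u$ of degree at most $k$ whose absolute coefficients sum to at most $N$. Errors of this size do not affect the estimates below.

(a) We construct the estimator from pairwise tests, in the manner of \citet{lecam}. For $\theta,\theta^\circ\in\Theta_N$ and $e=(r,s)$, set
\[
u=\log\frac{q_e(\cdot\,;\theta^\circ)}{q_e(\cdot\,;\theta)},
\qquad
V_e=(\lambda_e+\lambda_e^\circ)\sum_{i:\,r_i=r}u(z_i)^2 .
\]
The function $u$ is affine and bounded by $CL$, so $V_e$ is also available from the summary. Accept $\theta$ if
\[
|U_e(\theta,u)|\le C_1\{(LV_e)^{1/2}+L^2\}\qquad\text{for all $\theta^\circ$ and $e$.}
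\]
Let $\tilde\theta$ be an accepted point, or an arbitrary point if there is none.

Condition on all $(z_i,r_i)$. When $\theta^*\in\{\theta,\theta^\circ\}$, the summands of $U_e(\theta,u)$ are bounded by $CL$ and have total variance at most $CV_e$. For large $C_1$, Bernstein's inequality and a union bound show that, with probability tending to one, all these sums are within half the threshold of their means. On this event $\theta^*$ is accepted.

Now let $\theta$ be accepted, and take $\theta^\circ=\theta^*$. Write $q$ and $q^*$ for the two values of $q_e$. Then
\[
(q^*-q)u=(q^*+q)\,u\tanh(u/2)\ge(q^*+q)\frac{u^2}{2+|u|}.
\]
Since $P_{rr}\ge c$, the mean of $U_e(\theta,u)$ is at least $cV_e/L$. Acceptance therefore forces $V_e\le CL^3$ for every $e$.

Let $H_i\in[0,2]$ be the integrand of $\rho_G^2(\theta,\theta^*)$ at $(z_i,r_i)$. The vector $(P_{rs}^{1/2})_s$ is obtained by normalizing a vector with entries $1$ and $q_{rs}^{1/2}$. Hence $\sum_iH_i\le C\sum_eV_e\le CL^3$. By Chernoff's bound, with probability tending to one, $N\rho_G^2(\theta,\theta^*)\le2\sum_iH_i+CL$ for all $\theta\in\Theta_N$. This proves (a).

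(b) Let $\mathcal I$ be the Fisher information. Its nonsingularity means that $E_G[\mathbf 1\{r_i=r\}(1,z_i^\top)^\top(1,z_i^\top)]$ is positive definite for each nonabsorbing $r$. It follows that $\rho_G(\theta,\theta^*)\ge c\|\theta-\theta^*\|$ on $\Theta$. By (a), $\|\tilde\theta-\theta^*\|^2=O_p(L^3/N)$.

On the event $r_i=r$, we have for $s\ne r$
\[
\mathbf 1\{s_i=s\}-P_{rs}=\sum_{v\ne r}(\mathbf 1\{v=s\}-P_{rs})\big[\mathbf 1\{s_i=v\}-\mathbf 1\{s_i=r\}q_{rv}\big].
\]
The score of record $i$ is therefore $\sum_ea_e(z_i;\theta)\psi_{e,i}(\theta)$, with vector functions $a_e$ that are smooth for $\theta$ near $\theta^*$. Replace each $a_e$ by its tensor Bernstein polynomial in $z$, of degree $\lfloor k/p\rfloor$ in each variable. Call the resulting sum over records $\Psi(\theta)$. These polynomials have coefficients of order at most $C^k$, so $\Psi$ and $\nabla\Psi$ are available from the summary near $\theta^*$. The polynomials converge uniformly to $a_e$ there, together with two derivatives in $\theta$.

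At $\theta^*$, the difference between $\Psi$ and the score has mean zero and variance $o(N)$. Also $N^{-1}\nabla\Psi(\tilde\theta)\to-\mathcal I$ in probability. Let $\hat\theta=\tilde\theta-\{\nabla\Psi(\tilde\theta)\}^{-1}\Psi(\tilde\theta)$. Taylor expansion gives
\[
\hat\theta-\theta^*=-\{\nabla\Psi(\tilde\theta)\}^{-1}\Psi(\theta^*)+O_p(L^3/N)=(N\mathcal I)^{-1}\nabla\ell(\theta^*)+o_p(N^{-1/2}).
\]
This is efficiency. The last claim follows from the Bernstein--von Mises theorem \citep[Theorem~10.1]{vdv}, whose testing condition holds by compactness and identifiability. The Gaussian has mean $\hat\theta$, and its precision matrix is the symmetric part of $-\nabla\Psi(\tilde\theta)$.
\end{proof}

\subsection{Ratios that approximate exponential sums}

We turn to the lower bounds. This subsection contains the analytic part of the argument. Put
\[
A=L^{10p},\qquad M_1=\lceil A^3\rceil,\qquad M=M_1^2,\qquad K=M^p,
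\]
and define the grids
\[
Z=M^{-1}\{0,\ldots,M-1\}^p,\qquad Z_1=M^{-1}\{0,\ldots,M_1-1\}^p.
\]
All these cardinalities are $N^{o(1)}$. For $Z'\subset Z$, give $\mathbb R^{Z'}$ the inner product $\langle f,g\rangle=K^{-1}\sum_{z\in Z'}f(z)g(z)$. Products of functions are pointwise. Call $b\in\mathbb R^{Z'}$ \emph{spread} if $|b|\le A$ everywhere and $|b|\ge1/A$ at $K/A$ or more points.

\begin{lemma}[Independence of exponentials]\label{lem:exp}
Fix $\gamma>0$. Let $b$ be spread and let $W\subset\mathbb R^{Z'}$ be a subspace. If $\dist(e_tb,W)\le N^{-\gamma}$ for at least a fraction $A^{-2}$ of the points $t\in Z_1$, then $\dim W\ge c\,m_N^p$.
\end{lemma}

\begin{proof}
Let $n=\lfloor\gamma m_N/(500p^2)\rfloor$. A set of density greater than $pn/m$ in a $p$-dimensional grid of side $m$ contains points $t(i)$, $i\in\{1,\ldots,n\}^p$, with the following property. The coordinate $t_a(i)$ depends only on $i_1,\ldots,i_a$, and takes distinct values as $i_a$ varies. To see this, discard the lines in the last coordinate direction that contain fewer than $n$ points of the set. This loses density at most $n/m$. Project the rest onto the first $p-1$ coordinates and use induction.

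Choose such points $t(i)$ among the $t$ in the hypothesis. Reversing the order of the coordinates, choose points $z(j)$ in $\{|b|\ge1/A\}$ such that $z_a(j)$ depends only on $j_a,\ldots,j_p$ and takes distinct values as $j_a$ varies.

The matrix $E=(e^{t(i)^\top z(j)})_{i,j}$ then factors as $E_p\cdots E_1$. Here $E_a$ has rows indexed by $(i_1,\ldots,i_a,j_{a+1},\ldots,j_p)$ and columns indexed by $(i_1,\ldots,i_{a-1},j_a,\ldots,j_p)$. Its entry is $e^{t_az_a}$ when the two indices agree outside position $a$, and zero otherwise. So $E_a$ consists of $n^{p-1}$ blocks of the form $(e^{x_uy_v})_{u,v\le n}$, where the $x_u$ are nonnegative and $1/M$-separated, as are the $y_v$.

The formula of \citet{hc} and \citet{iz} states that
\[
\det(e^{x_uy_v})=\frac{\prod_{u<v}(x_v-x_u)(y_v-y_u)}{\prod_{u=1}^{n-1}u!}\int_{U(n)}\exp\operatorname{tr}\{\operatorname{diag}(x)\,U\operatorname{diag}(y)\,U^*\}\,dU,
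\]
where $dU$ is Haar probability measure. The integrand is at least one. Each block thus has determinant at least $M^{-2n^2}$ in absolute value. Writing $E_b$ for $E$ with column $j$ multiplied by $b(z(j))$, and using $M\le L^{61p}$, we obtain
\[
|\det E_b|^{1/n^p}\ge M^{-2pn}/A\ge N^{-\gamma/4-o(1)}.
\]
All singular values of $E_b$ are at most $N^{o(1)}$. If $\dim W\le n^p/2$, the hypothesis makes at least half of them at most $N^{-\gamma+o(1)}$. The left side is then at most $N^{-\gamma/2+o(1)}$, a contradiction.
\end{proof}

In our application $b$ changes with the exponent, so Lemma~\ref{lem:exp} does not apply directly. The residual \eqref{eq:psi} shows that this freedom really does reduce the dimension. The next lemma limits the reduction.

\begin{lemma}[Successive exponents]\label{lem:tree}
Fix $J\ge1$ and $\gamma>0$. Let $F\subset\mathbb R^{Z'}$ be a subspace of dimension $d\le A$. For $1\le j\le J$, let $W_j(\beta_1,\ldots,\beta_{j-1})$ be subspaces of dimension at most $2d$. Suppose that for every $(\beta_1,\ldots,\beta_J)\in Z^J$ there is a spread $b\in F$ with
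\[
\dist\{e_{\beta_j}b,\ W_j(\beta_1,\ldots,\beta_{j-1})\}\le N^{-\gamma},\qquad j=1,\ldots,J.
\]
Then $d\ge c\,m_N^{pJ/(J+1)}$.
\end{lemma}

\begin{proof}
Fix one such $b$ for each tuple. Let $k=\lfloor d^{1/J}\rfloor+1$, so that $d<k^J\le2^Jd$. Label the nonroot vertices of a $k$-ary tree of depth $J$ with independent uniform points of $Z$. Each leaf receives the function $b$ belonging to the labels on its path.

These $k^J$ functions are linearly dependent. Dividing a linear relation by its largest coefficient expresses one of them as a combination of the others with coefficients in $[-1,1]$. Some fixed leaf has this property with probability at least $k^{-J}$. Fix the labels on its path so that the conditional probability is still at least $k^{-J}$. This fixes its function $b$ and the spaces $W_1,\ldots,W_J$ along its path.

Every other leaf descends from, or equals, one of the $J(k-1)$ siblings $v$ of the vertices on this path. Suppose that $v$ has depth $j(v)$ and label $\beta_v$. The two paths share their first $j(v)-1$ labels, and $0<e_{-\beta_v}\le1$. The function at the other leaf therefore lies within $N^{-\gamma}$ of $e_{-\beta_v}W_{j(v)}$. Consequently, with probability at least $k^{-J}$ over the independent uniform labels $\boldsymbol\beta=(\beta_v)$,
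\begin{equation}\label{eq:cover}
\dist\{b,W(\boldsymbol\beta)\}\le k^JN^{-\gamma},
\qquad W(\boldsymbol\beta)=\sum_ve_{-\beta_v}W_{j(v)}.
\end{equation}

Add the same independent uniform $t\in Z_1$ to every $\beta_v$. This changes the law of $\boldsymbol\beta$ by at most $Jkp/M_1\le k^{-J}/2$ in total variation. Hence there is a fixed $\boldsymbol\beta$ such that \eqref{eq:cover} holds at $\boldsymbol\beta+t$ for at least a fraction $k^{-J}/2\ge A^{-2}$ of the points $t$. But $W(\boldsymbol\beta+t)=e_{-t}W(\boldsymbol\beta)$. For these $t$,
\[
\dist\{e_tb,W(\boldsymbol\beta)\}\le e^pk^JN^{-\gamma}\le N^{-\gamma/2}.
\]
The function $b$ is now fixed, and Lemma~\ref{lem:exp} gives $c\,m_N^p\le\dim W(\boldsymbol\beta)\le2Jkd\le4Jd^{1+1/J}$.
\end{proof}

\subsection{From reusable summaries to ratios}

Fix a starting state $r$ and a set $Y$ of outcome states. A dataset of records $(z,r,y)$ with $z\in Z$ and $y\in Y$ is a vector of counts on the cells $Z\times Y$. Put $R=\lceil N^{1/50}\rceil$.

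The first lemma says that a small poolable summary is blind to large changes in the counts outside a few directions. The second says that such changes can reproduce a change in the sampling law. Both are proved in the Appendix.

\begin{lemma}[Linear structure]\label{lem:linear}
Let $T$ be poolable, with size $\sigma\le L^p$. There are a subspace $\Phi\subset\mathbb R^{Z\times Y}$ containing the constants, with $\dim\Phi\le50(\sigma+2)$, and a set $Z'\subset Z$ with $|Z'|\ge K/2$, such that the following hold.
\begin{enumerate}
\item[(a)] For every real vector $w\perp\Phi$ there is an integer vector $w^*$ with sum zero and $\|w^*-w\|_\infty\le SKR$ such that $T(x)=T(x+w^*)$ whenever $x$ has total $N$ and all entries of $x$ and $x+w^*$ are at least $3SKR$.
\item[(b)] Let $F\subset\mathbb R^{Z'}$ be spanned by the restrictions of $\varphi(\cdot,y)$, for $\varphi\in\Phi$ and $y\in Y$. Then $\|f\|_\infty\le L^{2p}\|f\|$ for all $f\in F$.
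\end{enumerate}
\end{lemma}

In particular, $\dim F\le50S(\sigma+2)$. By (b), a unit vector of $F$ has absolute value at least $1/2$ at $\frac34KL^{-4p}$ or more points, and so it is spread.

\begin{lemma}[Multinomial translation]\label{lem:shift}
Fix $\gamma>0$. Let $X$ and $X'$ be multinomial with $N$ trials and probabilities $\mu$ and $\mu'$ on at most $SK$ cells. Let $w^*$ be an integer vector with sum zero. Suppose that in every cell $a$,
\[
N\mu'_a\ge N^\gamma,\qquad|\mu_a/\mu'_a-1|\le N^{-\gamma},\qquad|w^*_a-N(\mu_a-\mu'_a)|\le N^{-\gamma}(N\mu'_a)^{1/2}.
\]
Then the total variation distance between $X'+w^*$ and $X$ tends to zero, uniformly under these conditions.
\end{lemma}

Now distinguish an outcome $s\in Y$, with $|Y|\ge2$, and fix positive constants $\pi_y$ for $y\in Y\setminus\{s\}$. Let $\nu\in[N^{-2/3},1]$, and put
\[
N_1=N\nu,\qquad\kappa=N_1^{-3/8},\qquad\varepsilon=N^{-1/20}.
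\]
Say that $\theta$ has \emph{profile} $h:Z\to[c,C]$ if all outcomes from $r$ lie in $Y$ and, uniformly on $Z\times Y$,
\[
P_{ry}(z;\theta)=\{1+O(N^{-2/3})\}\frac{u_y(z)}{\sum_{v\in Y}u_v(z)},
\qquad u_s=\nu h,\qquad u_y=\pi_y\quad(y\ne s).
\]

\begin{lemma}[Reuse forces a ratio representation]\label{lem:ratio}
Let $T$ and $F$ be as in Lemma~\ref{lem:linear}, and suppose that $T$ is reusable on $\Theta'$. Let $\theta,\theta'\in\Theta'$ have profiles $h,h'$ with $c\kappa\le|h'-h|\le C\kappa$ on $Z$. Then some unit vector $b\in F$ satisfies $\dist(hb,F)\le\varepsilon$.
\end{lemma}

\begin{proof}
Suppose not. We construct a change of design that conceals the change of parameter.

By assumption, $\|f_0+hf\|\ge\varepsilon\|f\|$ for all $f_0,f\in F$. The functional $f_0+hf\mapsto\langle h'-h,f\rangle$ is thus well defined on $F+hF$ and has norm at most $C\kappa/\varepsilon$. Its representing vector $g$ satisfies
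\begin{equation}\label{eq:g}
g\perp F,\qquad gh+h-h'\perp F,\qquad\|g\|_\infty\le CK^{1/2}\kappa/\varepsilon\le N^{-1/20},
\end{equation}
where we used $\kappa\le N^{-1/8}$. Extend $g$ by zero to $Z$. Let $\omega=1$ on $Z'$ and $\omega=N_1^{-1/2}$ elsewhere. With $u$ and $u'$ defined from $h$ and $h'$, set
\[
\tau(z,y)=\omega(z)\{1+g(z)\}u_y(z)/\Omega,\qquad
\tau'(z,y)=\omega(z)u'_y(z)/\Omega,
\]
where $\Omega\asymp K$ gives $\tau'$ total mass one. By \eqref{eq:g}, the vector $w=N(\tau-\tau')\mathbf 1_{Z'\times Y}$ is orthogonal to $\Phi$. In particular its sum is zero, so $\tau$ has mass $1+O(\nu N_1^{-1/2}\kappa)=1+O(N^{-5/8})$.

Let $G$ and $G'$ start every subject in $r$ and draw $z$ from the normalized marginals of $\tau$ and $\tau'$. The cell probabilities $\mu$ under $(\theta,G)$ and $\mu'$ under $(\theta',G')$ equal $\tau$ and $\tau'$ up to factors $1+O(N^{-5/8})$. Every cell has $N\mu'_a\ge cN_1^{1/2}/K\ge N^{1/6-o(1)}$ and $\mu_a/\mu'_a=1+O(N^{-1/20})$.

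Take $w^*$ from Lemma~\ref{lem:linear}(a). In units of $(N\mu'_a)^{1/2}$, the difference $w^*_a-N(\mu_a-\mu'_a)$ has three parts.
\begin{itemize}
\item Replacing $\tau,\tau'$ by $\mu,\mu'$ contributes $O(N^{-5/8}N^{1/2})=O(N^{-1/8})$.
\item Omitting the cells with $z\notin Z'$ from $w$ matters only for $y=s$. It contributes $O(\kappa N_1^{1/4})=O(N^{-1/24})$.
\item Rounding $w$ to $w^*$ contributes at most $N^{1/50-1/12+o(1)}$.
\end{itemize}
Lemma~\ref{lem:shift} therefore applies to the count vectors $X$ and $X'$ of the two cohorts. With probability tending to one, all entries of $X'$ and $X'+w^*$ exceed $3SKR$, and then $T(X')=T(X'+w^*)$. The laws of the summary in the two cohorts are thus within $o(1)$ in total variation.

By \eqref{eq:reuse}, some value of $\hat\theta$ is accurate for both cohorts. Since $G'\le2G$, the triangle inequality gives $\rho_{G'}^2(\theta,\theta')\le CN^{-0.95}$. On the other hand, the outcome $s$ alone contributes at least $c\nu\kappa^2=cN_1^{1/4}/N\ge cN^{-11/12}$. This is a contradiction.
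\end{proof}

\subsection{Minimal summary size}

For distinct states $r,s$ with $s$ reachable from $r$, let $\mathcal U(r,s)$ be the set of states reachable from $r$ without visiting $s$, including $r$. Define
\[
J=\max_{r,s}\ \#\{\text{transitions from $\mathcal U(r,s)$ to $s$, or from $s$ to $\mathcal U(r,s)$}\}.
\]
When $s$ is rarely occupied, all these transitions are seen essentially through one number, the probability of being found in $s$.

\begin{theorem}[Panel model]\label{thm:panel}
For the panel model on any graph,
\[
c\,m_N^{pJ/(J+1)}\le d_N(\Theta)\le C(\log N)^p.
\]
In particular, $p$ is the smallest exponent $\alpha$ such that $d_N(\Theta)=O\{(\log N)^\alpha\}$ for every transition graph.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:full}. For the lower bound, we may assume that $T$ has size at most $L^p$. Take $r,s$ attaining $J$, write $\mathcal U=\mathcal U(r,s)$, and apply Lemma~\ref{lem:linear} with $Y=\mathcal U\cup\{s\}$.

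Number the $J$ transitions so that the first enters $s$, and let $v_j\in\mathcal U$ be the other endpoint of transition $j$. Put $\nu=N^{-2/3}$ and $\delta=\varepsilon^{1/J}$. Given $\beta_1,\ldots,\beta_J\in Z$, define $\theta$ as follows. Transition $j$ has intensity $\nu\delta^{j-1}e_{\beta_j}$ if it enters $s$, and $\delta^{j-1}e_{\beta_j}$ if it leaves $s$. Transitions within $\mathcal U$ have intensity one, and all others have intensity zero.

Let $\pi_v(t)$ be the transition probabilities from $r$ of the chain restricted to $\mathcal U$. They are positive for $t>0$. Expanding the matrix exponential to first order in $\nu$ gives $P_{rv}=\pi_v(1)+O(\nu)$ for $v\in\mathcal U$ and $P_{rs}=\nu h_J+O(\nu^2)$, where
\[
h_j=\int_0^1\Big\{\sum_{\substack{i\le j\\ i\text{ enters }s}}\delta^{i-1}e_{\beta_i}\pi_{v_i}(t)\Big\}
\exp\Big\{-(1-t)\sum_{\substack{i\le j\\ i\text{ leaves }s}}\delta^{i-1}e_{\beta_i}\Big\}\,dt .
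\]
Thus $\theta$ has profile $h_J$. Multiplying the entering rates by $1+\kappa$ gives a parameter with profile $(1+\kappa)h_J$. By Lemma~\ref{lem:ratio}, there is a unit vector $b\in F$ with $\dist(h_Jb,F)\le\delta^J$.

For each $j$ we have, with $h_0=0$,
\[
h_J=h_{j-1}+\delta^{j-1}a_je_{\beta_j}+O(\delta^j),
\qquad
a_j=\begin{cases}\int_0^1\pi_{v_j}(t)\,dt,&j\text{ enters }s,\\[3pt]
-e_{\beta_1}\int_0^1(1-t)\pi_{v_1}(t)\,dt,&j\text{ leaves }s.\end{cases}
\]
The second case occurs only for $j\ge2$, where the quadratic term $\delta^{2j-2}$ is $O(\delta^j)$. In both cases $|a_j|\ge c$, and $a_j$ and $h_{j-1}$ depend only on $\beta_1,\ldots,\beta_{j-1}$. Multiplying by $b$ and dividing by $\delta^{j-1}a_j$ gives
\[
\dist(e_{\beta_j}b,W_j)\le C\delta,\qquad W_j=a_j^{-1}(F+h_{j-1}F).
\]
Lemma~\ref{lem:tree} now gives $\dim F\ge c\,m_N^{pJ/(J+1)}$, and hence the same bound on the size of $T$. The last assertion follows because $J$ is unbounded over graphs.
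\end{proof}

\begin{theorem}[Logit model]\label{thm:logit}
For the logit model on any graph,
\[
c\,m_N^{p/2}\le d_N(\Theta_+)\le d_N(\Theta)\le C\,m_N^{\lceil p/2\rceil}.
\]
For even $p$, both minimal sizes have exact order $(\log N/\log\log N)^{p/2}$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:split}(a). For the lower bound, choose $(r,s)\in\mathcal E$ and let $Y$ consist of $r$ and its successors. Set all rates to one and all slopes to zero, except $\beta_{rs}=\beta\in Z$. The profile is $e_\beta$, with $\nu=1$ and $\pi_y=1$. Obtain $\theta'$ by setting $\lambda_{rs}=1+\kappa$. Apply Lemma~\ref{lem:ratio}, and then Lemma~\ref{lem:tree} with $J=1$ and $W_1=F$.
\end{proof}

\begin{remark}
Approximating the likelihood cannot achieve this size. Suppose that a poolable summary of size at most $L^p$ determines the logit log-likelihood on $\Theta$ to within one for every dataset. Apply Lemma~\ref{lem:linear} with $Y=\{r\}$. Let one transition from $r$ have rate $\eta=N^{-1/4}$ and slope $t\in Z_1$, and let the others have rate zero. Then $\log P_{rr}=-\eta e_t+O(\eta^2)$.

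Let $D$ be the Euclidean distance from $e_t$ to $\Phi$. There is $w\perp\Phi$ with $\|w\|_\infty\le N/(4K)$ and $\sum_zw(z)e_t(z)=ND/(4K)$. A balanced count vector $x$ has the same summary as $x+w^*$, so
\[
\eta ND/(4K)\le2+O(\eta^2N+\eta K^2R).
\]
Hence $D\le N^{-1/5}$ for every $t$. Lemma~\ref{lem:exp} with $Z'=Z$ and $b=1$ shows that the size is at least $c\,m_N^p$.
\end{remark}

The proof of Theorem~\ref{thm:panel} uses a rarely occupied state. The failure of fixed-dimensional summaries does not depend on this.

\begin{theorem}[Common transitions and irregular visits]\label{thm:compact}
Consider the panel model. Suppose that some nonabsorbing state has only absorbing successors, as in every acyclic graph. Then $d_N(\Theta_+)\ge c\,m_N^{p/4}$. With irregular visits, $d_N(\Theta_+)\ge c\,m_N^{1/2}$ even when there are no covariates.
\end{theorem}

\begin{proof}
Let $r$ be that state, let it have $k$ successors, and let $Y$ consist of $r$ and these successors. Give each exit the intensity $\lambda e_\beta$. Distinguish the outcome $s=r$, whose probability is $H_\lambda=\exp(-k\lambda e_\beta)$. The profile is $h=H_\lambda/(1-H_\lambda)$, with $\nu=1$ and $\pi_y=1/k$.

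Comparing $\lambda$ with $\lambda+\kappa$ in Lemma~\ref{lem:ratio} gives $f_0,f\in F$ with $\|f\|=1$ and $\|hf-f_0\|\le\varepsilon$. Then $\|f+f_0\|\asymp1$ and $\|H_\lambda(f+f_0)-f_0\|\le\varepsilon$. After normalizing, we obtain $a_\lambda,b_\lambda\in F$ with
\begin{equation}\label{eq:H}
\|b_\lambda\|=1,\qquad\|a_\lambda-H_\lambda b_\lambda\|\le C\varepsilon.
\end{equation}

Let $\eta=\varepsilon^{1/2}$, and consider $\lambda=1+i\eta$ for $1\le i\le\lceil3L^{4p}\rceil$. Each set $\{|b_\lambda|\ge1/2\}$ has at least $\frac34KL^{-4p}$ points. By Bonferroni's inequality, two of these sets, say for $\lambda<\lambda'$, share at least $cKL^{-8p}$ points. The product $b=a_\lambda b_{\lambda'}$ is therefore spread. By \eqref{eq:H},
\[
a_{\lambda'}b_\lambda=(H_{\lambda'}/H_\lambda)\,b+O(\varepsilon N^{o(1)})=b-k(\lambda'-\lambda)e_\beta b+O(\varepsilon N^{o(1)}).
\]
Let $F_2$ be spanned by products of two elements of $F$. Then $b\in F_2$ and $\dist(e_\beta b,F_2)\le\eta N^{o(1)}$. Lemma~\ref{lem:tree} with $J=1$ gives $(\dim F)^2\ge\dim F_2\ge c\,m_N^{p/2}$.

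For irregular visits without covariates, use the lemmas with $p=1$ and let $z\in Z$ encode the gap $\Delta=2-z$. Give each exit the rate $1+\beta/k$. The probability of staying in $r$ is $e^{-2(k+\beta)}e^{kz}e_\beta(z)$, and the argument for \eqref{eq:H} is unchanged. Apply Lemma~\ref{lem:tree} with $J=1$ and $W_1=e^{-kz}F$.
\end{proof}

\section{Application}

Table~\ref{tab:graphs} evaluates Theorem~\ref{thm:panel} for common graphs. Its third, fourth and fifth rows are the structures analyzed by \citet{aim}. On every graph the panel upper exponent is $p$, while the logit exponent is $p/2$ for even $p$. The two models already separate in the illness--death graph with two covariates: the logit model needs order $m_N$ coordinates, and the panel model needs at least order $m_N^{4/3}$.

\begin{table}[htbp]
\centering
\caption{Lower exponents for reusable summaries in the panel model.}
\label{tab:graphs}
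\begin{tabular}{lcc}
\toprule
Transition graph & $J$ & Exponent of $m_N$\\
\midrule
Survival, $1\to2$ & 1 & $p/2$\\
Infection and recovery, $1\rightleftarrows2$ & 2 & $2p/3$\\
Illness--death, $1\to2\to3$ and $1\to3$ & 2 & $2p/3$\\
Competing pathways, $1\to2\to4$ and $1\to3\to4$ & 2 & $2p/3$\\
Allograft vasculopathy, $1\to2\to3$ and $\{1,2,3\}\to4$ & 3 & $3p/4$\\
$k$ successive stages, each with a transition to death & $k$ & $pk/(k+1)$\\
All transitions among $S$ states & $2S-2$ & $p(2S-2)/(2S-1)$\\
\bottomrule
\end{tabular}
\end{table}

Count tables on fixed strata are poolable and have bounded size. They are therefore not reusable with continuous covariates, and no fixed number of additional pooled features repairs this. This does not conflict with the sufficiency lemma of \citet{aim}, which assumes one covariate value in each stratum.

\section{Discussion}

A network intended for arbitrary future cohorts needs a pooled summary whose dimension grows with the sample size. A power of $\log N$ suffices, and that power is proportional to the number of continuous covariates. The obstruction lies in the summary, so it cannot be removed by more simulations or a larger posterior network. Pooling is essential to it: the estimator in Theorem~\ref{thm:full} is itself a reusable summary of bounded size, but it cannot be updated.

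What controls the size is the ability to write transition odds as ratios of features. A single exponential can be divided between numerator and denominator, which halves the exponent in the logit model. Interval censoring combines several exponentials in one observed probability, and Lemma~\ref{lem:tree} shows that at most a fraction $1/(J+1)$ of the exponent can then be saved.

Several questions remain. We have determined the worst-case panel exponent over graphs, but not the exponent for a given graph. The gap is wider on $\Theta_+$ and for irregular visits. In the logit model a factor $m_N^{1/2}$ remains for odd $p$. Finally, the lower bounds choose a design on a finite grid after the features have been fixed. They apply to every trained pooling network, but smaller summaries may suffice when future covariate distributions are known to be smooth, or when the guarantee is averaged over random features.

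\appendix

\section{Proof of Lemma~\ref{lem:linear}}

Call $v=x-x'$ a \emph{move} if $x,x'\in\{0,\ldots,R-1\}^{Z\times Y}$ have the same total and the same summary. By poolability, adding or subtracting a move does not change the summary of a count vector with total $N$ and all entries at least $R$.

Let $I$ be a maximal set of cells that supports no nonzero move. The total and the summary together distinguish all vectors in $\{0,\ldots,R-1\}^I$. Hence $R^{|I|}\le(N+1)N^\sigma$, which gives $|I|\le50(\sigma+2)$. By maximality, each cell $a\notin I$ has a move $v_a$ supported on $I\cup\{a\}$ with $v_a(a)\ne0$.

Let $\Phi$ be the orthogonal complement of these moves. It contains the constants, because moves have sum zero. It has the basis $(\varphi_i)_{i\in I}$ given by
\[
\varphi_i(a)=\mathbf 1\{a=i\}\quad(a\in I),\qquad\varphi_i(a)=-v_a(i)/v_a(a)\quad(a\notin I).
\]

For (a), write $w=\sum_a\xi_av_a$ and set $w^*=\sum_a\lfloor\xi_a\rfloor v_a$. Then $\|w^*-w\|_\infty\le SKR$. Pass from $x$ to $x+w^*$ through the points $x+\sum_a\lfloor t\xi_a\rfloor v_a$, $0\le t\le1$, making one move at a time. Every intermediate point is within $SKR$ of the segment from $x$ to $x+w$ in each entry, and the entries on this segment are at least $2SKR$. Every move is therefore permitted, and the summary never changes.

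For (b), form the matrix with rows $z\in Z$, columns $(i,y)\in I\times Y$, and entries $\varphi_i(z,y)$. It has $D\le CL^p$ columns. Its entries are at most $R$ in absolute value, and each row has a common denominator at most $R^S$. For a set of rows of rank $j\ge1$, let $\Pi$ be the product of the nonzero squared singular values. This is the sum of the squared $j\times j$ minors, so
\[
R^{-2SD}\le\Pi\le(KDR^2)^D.
\]

The leverage of a row $z$ is the maximum of $f(z)^2/\sum_{z'}f(z')^2$ over nonzero $f$ in the current column space. Repeatedly delete a row whose leverage exceeds $L^{4p}/K$. A deletion either lowers the rank or, by the matrix determinant lemma, multiplies $\Pi$ by one minus the leverage. The rank falls at most $D$ times. By the bounds on $\Pi$, at most $CDLK/L^{4p}$ deletions occur while the rank is constant. The total number of deletions is thus at most
\[
D+CD^2LK/L^{4p}\le K/2.
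\]
The remaining rows form $Z'$, and their leverage bound is assertion (b). \qed

\section{Proof of Lemma~\ref{lem:shift}}

By Bernstein's inequality, with probability tending to one, $|X'_a-N\mu'_a|\le L(N\mu'_a)^{1/2}$ in every cell. Let $x$ be a count vector in this event, and write $f(j;m)=e^{-m}m^j/j!$. Then $x+w^*$ is nonnegative with total $N$, and
\[
\frac{\Pr(X=x+w^*)}{\Pr(X'=x)}=\prod_a\frac{f(x_a+w^*_a;N\mu_a)}{f(x_a;N\mu'_a)}.
\]
For $m\ge N^\gamma/2$ and $|j-m|\le2Lm^{1/2}$, Stirling's formula gives
\[
\log f(j;m)=-\tfrac12\log(2\pi m)-\frac{(j-m)^2}{2m}+O(L^3m^{-1/2}).
\]
The standardized deviations in each numerator and denominator differ by $O(LN^{-\gamma})$. The logarithm of the product is therefore $O(KL^3N^{-\gamma/2})=o(1)$, uniformly in $x$. This proves the claim. \qed

\end{document}
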